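# Inference for multiple change-points in generalized integer-valued autoregressive model at the exact detection boundary

Claude

*Autonomous unpublished manuscript*

**Abstract** In this paper, we determine how short a regime of a count autoregression can be and still be detected, in the minimax sense, when only the conditional mean is specified. Suppose that $\mathrm E\exp(X_t/\sigma)$ is bounded. For a regime in which some coefficient rises, the critical length has order $\log n$. For a regime in which the coefficients only fall, it is asymptotically equal to $\sigma(\log n)^2/(2\Delta)$, where $\Delta$ is the average fall of the conditional mean. We find the exact constant for every Weibull-type tail. The boundary is attained by a harmonic scan method (HSM), which does not use the tail parameters. Its threshold is the harmonic sum $\sum_r X_{(r)}/r$ of the ordered counts, and comes from a new martingale inequality. The HSM gives finite-sample confidence statements without stationarity or mixing, estimates a growing number of change-points at the smallest possible order of spacing, and runs in nearly linear time.

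**Keywords:** GCINAR process · Multiple change-points estimation · Detection boundary · Martingale inequality · Count time series

## 1 Introduction

Count time series in epidemiology, insurance and finance seldom keep the same dynamics for long, and piecewise models are a standard way to describe them. The integer-valued autoregressive (INAR) model of Al-Osh and Alzaid (1987), its generalized thinning version (Latour, 1998) and the INARCH model have different conditional laws, but all have a linear conditional mean. Since the conditional law is rarely known, much recent work specifies only the mean (Ahmad and Francq, 2016). We use the following form of the multiple change-points generalized conditional integer-valued autoregressive (MCP-GCINAR) model of Sheng and Wang (2024).

Fix $p\ge1$ and $\delta\in(0,1/2]$. Write $\theta=(\beta_0,\dots,\beta_p)^\top$ and $|\beta|=\beta_1+\dots+\beta_p$, and let
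$$\Theta=\{\theta:\ \delta\le\beta_0\le1/\delta,\ \ \beta_1,\dots,\beta_p\ge0,\ \ |\beta|\le1-\delta\}.$$

**Definition 1.** Let $X_1,\dots,X_n$ be integrable $\mathbb N_0$-valued variables adapted to a filtration $(\mathcal F_t)$. Put $\xi_t=\mathrm E(X_t\mid\mathcal F_{t-1})$ and $Z_t=(1,X_{t-1},\dots,X_{t-p})^\top$. The process is MCP-GCINAR with change-points $0=\tau_0<\tau_1<\dots<\tau_m<\tau_{m+1}=n$ if
$$\xi_t=\theta_j^\top Z_t\qquad\text{for }\tau_{j-1}+p<t\le\tau_j, \tag{1.1}$$
where $\theta_j\in\Theta$ and $\theta_{j+1}\ne\theta_j$. The times appearing in (1.1) are called *regular*.

**Remark 1.** The first $p$ times of each regime are exempt from (1.1). The definition therefore covers both independent stationary segments and a recursion that continues across the changes. Equation (1.1) does not imply mixing, since a mixture of two stationary laws with the same $\theta$ also satisfies it.

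For such models, Diop and Kengne (2021a) proved consistency of a penalized Poisson quasi-likelihood estimator, and Sheng and Wang (2023) studied the minimum description length criterion. Diop and Kengne (2021b) tested for a transient regime. Sheng and Wang (2024) adapted the likelihood ratio scan of Yau and Zhao (2016) and Ng et al. (2022) to counts. The estimation results concern stationary regimes whose lengths are proportional to $n$. The scan of Sheng and Wang (2024) needs windows of length at least a multiple of $(\log n)^3$.

The exponent 3 comes from the martingale large deviation bound of Lesigne and Volný (2001). That bound is optimal under an unconditional exponential moment (see also Fan et al., 2012), and improves under a conditional one (Liu and Watbled, 2009). For independent sub-Gaussian observations, by contrast, regimes of length of order $\log n$ can be detected, and sharp constants are known (Arias-Castro et al., 2005; Chan and Walther, 2013; Verzelen et al., 2023). To our knowledge, the correct length for model (1.1) has not been determined.

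We show that neither $\log n$ nor $(\log n)^3$ is the general answer. The main contributions are as follows.

- We prove a finite-sample inequality for the conditional means of any adapted count sequence. Its leading term is the observable quantity $\sum_rX_{(r)}/r$, and the coefficient of this term is sharp (Theorem 1).
- We build the three-step HSM on this inequality. Every interval that it reports contains a change-point, with a prescribed overall probability. Under an exponential moment it recovers any number of change-points at spacing of order $(\log n)^2$ (Theorems 2 and 3).
- We find the detection boundary for a transient regime (Theorem 4), which is our main result. Its order depends on the direction of the change. In the harder direction we obtain the exact constant.
- For the usual thinning models, the same procedure adapts to lengths $\log n$, up to powers of $\log\log n$ (Theorem 5).

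Several ingredients are known. Intersecting local confidence sets goes back at least to Frick et al. (2014), and reporting the narrowest significant intervals is due to Fryzlewicz (2024). Our system of windows follows Rivera and Walther (2013). Lemma 1 collects standard exponential supermartingales; see Fan et al. (2015). The idea that an unobserved large value can hide a mean is that of Bahadur and Savage (1956). The new ingredients are Lemma 2 and the process that gives the matching lower bound.

Section 2 presents the HSM and the theorems. Section 3 treats computation, and Section 4 concludes. All proofs are in the Appendix.

## 2 MCP-GCINAR model change-points inference based on the three-step HSM

The procedure takes a level $\alpha\in(0,1)$ and a crude bound $B$ on the expected largest count.

***Notations:***

- A *window* is a nonempty set $J=(a,b]=\{a+1,\dots,b\}$ with $p\le a<b\le n$. It is *clean* if all its times are regular, in which case it lies in one regime.
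- Put $\widetilde J=\{a-p+1,\dots,b-1\}$. If $J$ is not clean, then $\widetilde J$ contains a change-point.
- $\mu(\theta)=\beta_0/(1-|\beta|)$, and $\|\cdot\|$ is the maximum norm.
- The *basic states* are $z_0=(1,0,\dots,0)^\top$ and $z_i=(1,e_i^\top)^\top$, $1\le i\le p$, where $e_i$ is the $i$th unit vector of $\mathbb R^p$. Note that $\|\vartheta\|\le2\max_i|\vartheta^\top z_i|$.
- With $\sigma,\gamma$ as in H.2 below,
$$\Psi(x)=(x/\sigma)^\gamma,\qquad q(s)=\sigma s^{1/\gamma},\qquad H(s)=\int_0^sq=\frac{\sigma\gamma}{\gamma+1}s^{1+1/\gamma},\qquad \omega_n=(\log n)^{1+1/\gamma}.$$

***Assumptions:***

**H.1** $1\le B\le n$ and $\mathrm E\max_{t\le n}X_t\le B$.

**H.2** $\max_{t\le n}\mathrm E\exp\{(X_t/\sigma)^\gamma\}\le A$, for constants $\sigma,\gamma,A>0$.

**H.3** There are constants $c(k,y)>0$, $k,y\in\mathbb N_0$, such that $\mathrm P(X_t=k\mid\mathcal F_{t-1})\ge c(k,y)$ whenever $t$ is regular and $X_{t-1},\dots,X_{t-p}\le y$.

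**H.4** $B/\alpha=o(\omega_n)$.

Only H.1 is needed for finite-sample validity. H.2 is an unconditional moment bound. It gives $\mathrm E\max_tX_t=O((\log n)^{1/\gamma})$, so H.1 and H.4 are compatible, also with $\alpha\to0$. H.3 makes the parameters identifiable, and holds for the usual INAR models with Poisson or geometric innovations. Except in Theorem 4(b), it is used only for $k\in\{0,1\}$.

Constants $C,c$ do not depend on $n$, $m$ or the positions of the changes. Asymptotic statements are uniform over the laws satisfying the stated assumptions.

### 2.1 First Step: confidence sets based on the harmonic threshold

Let $\mathcal W$ be a finite family of predictable $\{0,1\}$-valued sequences $w=(w_t)$, called weights. Let $X^w_{(1)}\ge\dots\ge X^w_{(n)}$ be the ordered values of $w_tX_t$. For an interval $J$ define
$$Q_J^w=\sum_{t\in J}w_tX_t^2,\qquad M_J^w=\max\Big(1,\max_{t\in J}w_tX_t\Big),\qquad M=\max\Big(1,\max_{t\le n}X_t\Big).$$
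Put $L=\log(8|\mathcal W|n/\alpha)$ and $\Lambda=\log(|\mathcal W|L/\alpha)$, and let
$$\widehat H^w=\sum_{r=1}^n\frac{X^w_{(r)}}r,\qquad \Gamma^w=\Big(1+\frac1\Lambda\Big)^2\widehat H^w+150\Lambda^3M+\frac{4B}\alpha .$$

**Theorem 1.** *Let $n\ge2$, and let $X_1,\dots,X_n$ be any adapted $\mathbb N_0$-valued sequence satisfying H.1. With probability at least $1-\alpha$, for all $w\in\mathcal W$ and all intervals $J\subset\{1,\dots,n\}$,*
$$-5\sqrt{LQ_J^w}\ \le\ \sum_{t\in J}w_t(\xi_t-X_t)\ \le\ 5\sqrt{LQ_J^w}+8LM_J^w+\Gamma^w. \tag{2.1}$$

**Remark 2.** The two sides of (2.1) differ for the following reason. A run of small counts need not have a small conditional mean, because the mean may be carried by a large count that has failed to arrive. Rank all such runs by the amount of mean that they accumulate. When $r$ runs remain and the counts that end them have size $K$, the next run ends after about $K/r$ further units. Summing over $r$ gives $\widehat H^w$. When all these counts equal 1, this is the classical harmonic formula for the largest of several exponential variables.

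Let $g=8+\lceil\sqrt{\log n}\rceil$. The HSM uses three kinds of weights:

- the constant weight $w\equiv1$;
- the *state weights* $\mathbf 1\{t>p,\ Z_t=(1,xe_i^\top)^\top\}$, for $1\le i\le p$ and integers $0\le x\le g$;
- the *drop weights* $\mathbf 1\{t>\ell,\ X_{t-1}+\dots+X_{t-\ell}\le x\ell\}$, for powers of two $\ell\le n$ and $x\in\{1/g,2/g,\dots,g\}$.

Thus $|\mathcal W|=O((\log n)^2)$. Let $\mathcal J$ be the set of windows $(a,b]$ such that, for some $k\ge0$, both $a$ and $b$ are multiples of $2^k$ and $b-a\le2^kg$. By rounding its endpoints inwards, any window of length $\ell$ contains a member of $\mathcal J$ of length at least $(1-4/g)\ell\ge\ell/2$.

For a window $I$, define
$$\widehat\Theta(I)=\{\vartheta\in\Theta:\ \text{(2.1) holds with }\vartheta^\top Z_t\text{ in place of }\xi_t,\text{ for all }w\in\mathcal W\text{ and all }J\in\mathcal J,\ J\subset I\}.$$
This is a polytope, and it shrinks as $I$ grows. On the event of Theorem 1 it contains the true parameter whenever $I$ is clean.

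### 2.2 Second Step: consistent estimation based on the narrowest empty sets

For $k=0,1,\dots,\lceil\log_2n\rceil$ in turn, go through the windows $I=(a,a+2^{k+1}]\cap(p,n]$ with $a\in2^k\mathbb Z$. Accept $I$ if $\widehat\Theta(I)=\emptyset$ and $\widetilde I$ is disjoint from $\widetilde{I'}$ for every $I'$ accepted earlier. Denote the resulting sets, from left to right, by $\widetilde I_1,\dots,\widetilde I_{\hat m}$.

**Theorem 2.** *(a) Under H.1, with probability at least $1-\alpha$, every $\widetilde I_j$ contains a change-point. In particular, $\hat m\le m$.*

*(b) Under H.1–H.4 there is a constant $C_0$ with the following property. Let $d=d_n\in(0,1]$ satisfy $\|\theta_{j+1}-\theta_j\|\ge d$ for all $j$, and put $h=\lceil C_0\omega_n/d^2\rceil$. If every regime has length at least $40h$, then with probability at least $1-\alpha-o(1)$,*
$$\hat m=m,\qquad \tau_j\in\widetilde I_j\quad\text{and}\quad|\widetilde I_j|\le13h\qquad\text{for all }j.$$

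There is no further restriction on $m$.

### 2.3 Third Step: final change-points estimates

For $1\le j\le\hat m+1$, choose any
$$\hat\theta_j\in\widehat\Theta\big((\max\widetilde I_{j-1}+p,\ \min\widetilde I_j]\big),$$
where $\max\widetilde I_0=0$ and $\min\widetilde I_{\hat m+1}=n$. If the window or the polytope is empty, take any point of $\Theta$.

For $j\le\hat m$, let $z$ be a basic state maximizing $|(\hat\theta_j-\hat\theta_{j+1})^\top z|$, and let $s$ be the sign of this inner product. Put $\bar\xi=(\hat\theta_j+\hat\theta_{j+1})^\top z/2$, and define
$$\hat\tau_j=\arg\max_{k\in\widetilde I_j}\ \sum_{p<t\le k}\mathbf 1\{Z_t=z\}\,s\,(X_t-\bar\xi).$$

**Theorem 3.** *Under the setting of Theorem 2(b), for each $j\le m$ and $x>0$,*
$$\mathrm P\big(\hat m=m,\ |\hat\tau_j-\tau_j|\le x/d^2\big)\ge1-\alpha-C/x-o(1).$$

### 2.4 The exact detection boundary

Fix distinct $\theta,\theta'\in\Theta$. Among the laws satisfying Definition 1, H.2 and H.3, consider two classes.

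- $\mathcal P_0$ consists of the laws with $m=0$ and parameter $\theta$.
- $\mathcal P_1(h)$ consists of the laws with $m=2$, parameters $\theta,\theta',\theta$, and $\tau_2-\tau_1=h$. The position $\tau_1$ is arbitrary, and $h=h_n\le n/4$.

The minimax risk over all tests $\phi$ is
$$R_n(h)=\inf_\phi\Big\{\sup_{\mathcal P_0}\mathrm E\phi+\sup_{\mathcal P_1(h)}\mathrm E(1-\phi)\Big\}.$$

We call the middle regime a *lull* if $\theta'\le\theta$ in every coordinate, and an *outbreak* otherwise. For a lull, put $\mu=\mu(\theta)$ and $\mu'=\mu(\theta')$. The average fall of the conditional mean is
$$\Delta=(\theta-\theta')^\top(1,\mu',\dots,\mu')^\top=(1-|\beta|)(\mu-\mu')>0.$$
Define
$$h_n^*=\frac{H(\log n)}\Delta=\frac{\gamma}{\gamma+1}\cdot\frac{\sigma(\log n)^{1+1/\gamma}}{\Delta}. \tag{2.2}$$

**Theorem 4.** *There are $A_0<\infty$ and $c_0(\cdot,\cdot)>0$, depending only on $p,\delta,\sigma,\gamma$, such that the following holds whenever $A\ge A_0$ and $c(\cdot,\cdot)\le c_0(\cdot,\cdot)$.*

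*(a) For a lull,*
$$R_n(h)\to0\ \text{ if }\ \liminf h/h_n^*>1,\qquad R_n(h)\to1\ \text{ if }\ \limsup h/h_n^*<1 .$$

*(b) For an outbreak,*
$$R_n(h)\to0\ \text{ if }\ h/\log n\to\infty,\qquad R_n(h)\to1\ \text{ if }\ h/\log n\to0 .$$

*Both limits $0$ are attained by the HSM test $\mathbf 1\{\hat m\ge1\}$, for any $\alpha\to0$ and $B$ satisfying H.1 and H.4, and without restriction on $A$ or $c$. Both limits $1$ hold even if $\mathcal P_0$ is reduced to one stationary ergodic law that does not depend on $n$.*

Part (a) shows that the spacing in Theorem 2(b) has the optimal order for fixed $d$. It also shows that the coefficient of $\widehat H^w$ in Theorem 1 cannot be replaced by a constant smaller than 1. Otherwise the same proof would detect lulls shorter than $h_n^*$.

**Remark 3.** Sheng and Wang (2024) assume a bounded exponential moment for the centred terms $X_t\log(\vartheta^\top Z_t)-\vartheta^\top Z_t$, for all $\vartheta\in\Theta$. For their stationary regimes, taking $\vartheta=(1/\delta,0,\dots,0)^\top$ gives H.2 with $\gamma=1$. Conversely, H.2 with any $\gamma>1$ implies their assumption. Indeed, these terms are bounded by $C\{1+Y\log(1+Y)\}$, where $Y=\max(X_t,\dots,X_{t-p})$. Under their moment assumption, and with no mixing rate imposed, length $C(\log n)^2$ therefore suffices. No method works at length $(\log n)^{2-\varepsilon}$.

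### 2.5 Adaptation to thinning models

The boundary (2.2) is a worst case. Most familiar models satisfy, for some constant $v$,
$$\mathrm E\{e^{-\lambda(X_t-\xi_t)}\mid\mathcal F_{t-1}\}\le e^{v\lambda^2\xi_t},\qquad0\le\lambda\le1. \tag{2.3}$$
To see this, note that $\mathrm Ee^{-\lambda(Y-\mathrm EY)}\le\exp(\lambda^2\mathrm EY^2/2)$ for $Y\ge0$. So (2.3) holds for every thinning model with independent counting variables and innovations of finite variance. It also holds for the Poisson INARCH model.

**Theorem 5.** *Consider a lull under H.1–H.4, and suppose that (2.3) holds at the regular times of the two outer regimes. If*
$$\log n\,(\log\log n)^{1/\gamma}+(\log n)^{1/\gamma}(\log\log n)^3+B/\alpha=o(h),$$
*then $\mathrm P(\hat m\ge1)\ge1-\alpha-o(1)$.*

The procedure does not use (2.3), and remains valid when (2.3) fails.

## 3 Computational issues

### 3.1 Tuning parameters setting in the HSM

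There is no window parameter. The choices $B=\log n\,\log\log n$ and $\alpha=1/\log\log n$ satisfy H.1 and H.4 for large $n$, whatever the values of $\gamma\ge1$, $\sigma$ and $A$. One procedure thus attains (2.2) for all these tails at once. Under (2.3), it detects every lull with $h/\{\log n\,(\log\log n)^3\}\to\infty$.

### 3.2 Computational complexity

With prefix sums and range-maximum tables, each constraint is formed in constant time. A window $I$ contains $O(g|I|)$ members of $\mathcal J$. Checking whether $\widehat\Theta(I)$ is empty is therefore a linear program with $p+1$ variables and $O(g|\mathcal W||I|)$ constraints. In fixed dimension, such a program is solved in linear time (Megiddo, 1984). The windows examined have total length $O(n\log n)$. Hence the HSM needs $O(n(\log n)^{7/2})$ arithmetic operations.

## 4 Conclusion and discussion

We have found the detection boundary of the MCP-GCINAR model when only the conditional mean is specified. Under an exponential moment, its order is $\log n$ for an outbreak, and it equals $\sigma(\log n)^2/(2\Delta)$ to first order for a lull. The HSM attains both boundaries and has finite-sample error control.

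This paper is theoretical. The numerical constants in Theorem 1 are conservative, and we make no claim about performance at moderate sample sizes. We have not determined the exact constant for outbreaks, or the optimal dependence of the spacing on a vanishing $d$.

## Appendix

In Lemmas 1 and 2, $Y_t\ge0$ is adapted and integrable, and $y_t=\mathrm E(Y_t\mid\mathcal F_{t-1})$.

**Lemma 1.** *Fix $a\ge0$, $s,u>0$ and $\varepsilon\in(0,1]$. Each statement below holds for all $b>a$ simultaneously with probability at least $1-e^{-u}$. The sums are over $t\in(a,b]$.*

*(i) $\sum y_t\ge\sum Y_t-\sum Y_t^2/(2s)-su$.*

*(ii) If $Y_t\le s/2$ for all $t$, then $\sum y_t\le\sum Y_t+\sum Y_t^2/s+su$.*

*(iii) If $Y_t\le1$ for all $t$, then $\sum y_t\le(1+\varepsilon)(\sum Y_t+u/\varepsilon)$.*

*(iv) If $Y_t\le1$ for all $t$, then $\sum y_t\le u$ whenever $Y$ vanishes on $(a,b]$.*

**Proof of Lemma 1.** In the respective cases, the nonnegative factors
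$$(1+Y_t/s)e^{-y_t/s},\qquad(1-Y_t/s)e^{y_t/s},\qquad e^{\varepsilon y_t/(1+\varepsilon)-\varepsilon Y_t},\qquad\mathbf 1\{Y_t=0\}e^{y_t}$$
have conditional mean at most 1. For the third factor, use $e^{-\varepsilon Y}\le1-(1-e^{-\varepsilon})Y$ and $1-e^{-\varepsilon}\ge\varepsilon/(1+\varepsilon)$. For the fourth, use $\mathbf 1\{Y=0\}\le1-Y$.

By Ville's inequality, each running product stays below $e^u$ with probability at least $1-e^{-u}$. Take logarithms, and use $\log(1+x)\ge x-x^2/2$ for $x\ge0$ and $\log(1-x)\ge-x-x^2$ for $0\le x\le1/2$. ∎

**Lemma 2.** *Let $0\le Y_t\le1$, $n\ge2$, $\varepsilon\in(0,1]$, $\eta\in(0,1)$ and $v=\log(2n/\eta)$. With probability at least $1-\eta$, every interval $J$ on which $Y$ vanishes satisfies*
$$\sum_{t\in J}y_t\le(1+\varepsilon)^2\sum_{r=1}^n\frac{Y_{(r)}}r+\frac{4\log(8v^4/\eta)+3}{\varepsilon^2},$$
*where $Y_{(1)}\ge\dots\ge Y_{(n)}$ are the ordered values.*

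**Proof of Lemma 2.** Cut $\{1,\dots,n\}$ into blocks by cutting after each time with $Y_t>0$. Let $G_i$ be the sum of $y_t$ over block $i$, and let $t_i$ be the last time of that block. Number the blocks so that $G_1\ge G_2\ge\cdots$. An interval on which $Y$ vanishes lies in one block, so it suffices to bound $G_1$. By Lemma 1(iv) and a union bound over $a$, we have $G_1\le v+1$ outside an event of probability $\eta/2$.

Let $E_t$ be the sum of $y_s$ over the times $s<t$ in the block of $t$. Both $E_t$ and $y_t$ are predictable. Within block $i$, the segments $(E_t,E_t+y_t]$ tile $(0,G_i]$. For a real interval $V$, define the predictable number
$$f_t(V)=\frac{|V\cap(E_t,E_t+y_t]|}{y_t}\in[0,1],$$
with $f_t(V)=0$ if $y_t=0$.

There are at most $4v^4$ intervals $V=(k/v,l/v]$ with integers $0\le k<l\le2v^2$. Apply Lemma 1(iii) to $f_t(V)Y_t$ with $u=\log(8v^4/\eta)$. Outside a further event of probability $\eta/2$, all these intervals satisfy
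$$\sum_i|V\cap(0,G_i]|\le(1+\varepsilon)\Big(\sum_if_{t_i}(V)Y_{t_i}+\frac u\varepsilon\Big). \tag{A.1}$$

For integers $0\le k\le vG_1$, put $N(k)=\#\{i:G_i\ge k/v\}$. Then $1\le N(k)\le n$, and $vG_1\le2v^2$. For $j\ge0$, the set of $k$ with
$$(1+\varepsilon)^j\le N(k)<(1+\varepsilon)^{j+1}$$
is either empty or an integer interval $[k_j,l_j]$. At most $1+2(\log n)/\varepsilon$ of these sets are nonempty. The corresponding intervals $V_j=(k_j/v,l_j/v]$ are disjoint, and
$$\sum_j|V_j|\ge G_1-\frac{1+2(\log n)/\varepsilon}v\ge G_1-\frac3\varepsilon .$$

At least $(1+\varepsilon)^j$ of the intervals $(0,G_i]$ contain $V_j$. If $f_{t_i}(V_j)>0$, then $G_i>k_j/v$, and so $i\le N(k_j)<(1+\varepsilon)^{j+1}$. Therefore (A.1) gives
$$|V_j|\le(1+\varepsilon)^2\sum_i\frac{f_{t_i}(V_j)Y_{t_i}}i+(1+\varepsilon)^{1-j}\frac u\varepsilon .$$
Now sum over $j$. We have $\sum_jf_t(V_j)\le1$ and $\sum_{j\ge0}(1+\varepsilon)^{1-j}\le4/\varepsilon$. Finally, $\sum_iY_{t_i}/i\le\sum_rY_{(r)}/r$ by rearrangement. ∎

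**Proof of Theorem 1.** Note that $L\ge\log16$, so $4L\le e^L$ and $\Lambda\ge1$. Let $\mathcal D$ be the set of powers of two in $[1,e^{2L}]$. Then $|\mathcal D|\le4L$. We intersect three events.

*First event.* Put $X_t^*=\max_{s\le t}X_s$, with $X_0^*=0$, and
$$R=\sum_{t=1}^n\mathrm E\{(X_t-X_{t-1}^*)^+\mid\mathcal F_{t-1}\}.$$
By telescoping, $\mathrm ER=\mathrm EX_n^*\le B$. So $R+X_n^*\le4B/\alpha$ with probability at least $1-\alpha/2$. On this event $M\le4n/\alpha$.

*Second event.* For all $w\in\mathcal W$, $s\in\mathcal D$ and $a<n$, apply Lemma 1(i) to $w_tX_t$ and Lemma 1(ii) to $w_tX_t\mathbf 1\{X_t\le s/2\}$, with $u=2L$. The total failure probability is at most $8|\mathcal W|nLe^{-2L}=\alpha Le^{-L}\le\alpha/4$.

*Third event.* For all $w\in\mathcal W$ and $s,K\in\mathcal D$, apply Lemma 2 to $K^{-1}w_t\min(X_t,K)\mathbf 1\{X_t>s/2\}$, with $\varepsilon=1/\Lambda$ and $\eta=\alpha/(64|\mathcal W|L^2)$. The total failure probability is at most $\alpha/4$. Here $v=L+\log(16L^2)\le3L$, so $\log(8v^4/\eta)\le11+6\Lambda\le17\Lambda$. The last term in Lemma 2 is thus at most $71\Lambda^3$.

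Work on the intersection, fix $w$ and $J$, and write $Q=Q_J^w$. Since $Q\le nM^2$ and $M\le4n/\alpha$, all the powers of two chosen below belong to $\mathcal D$.

For the left inequality, suppose first that $Q<2L$. The counts are integers, so $\sum_Jw_tX_t\le Q\le\sqrt{2LQ}$, which suffices. Otherwise use Lemma 1(i), with $s$ the least power of two not below $\sqrt{Q/(2L)}$. Then $Q/(2s)+2Ls\le\frac52\sqrt{2LQ}\le5\sqrt{LQ}$.

For the right inequality, let $s$ be the least power of two not below $\max\{2M_J^w,\sqrt{Q/(2L)}\}$. Let $K$ be the least power of two not below $M$. For any fixed $s$ and $K$,
$$w_tX_t\le w_tX_t\mathbf 1\{X_t\le s/2\}+w_t\min(X_t,K)\mathbf 1\{X_t>s/2\}+(X_t-K)^+ .$$
Take conditional means for fixed $s,K$, substitute the chosen values, and sum over $J$.

- The first term contributes at most $\sum_Jw_tX_t+Q/s+2Ls\le\sum_Jw_tX_t+3\sqrt{2LQ}+8LM_J^w$.
- The second term vanishes on $J$ and is at most $w_tX_t$ everywhere. By the third event, it contributes at most $(1+1/\Lambda)^2\widehat H^w+71\Lambda^3K$. Here $K<2M$.
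- Since $K\ge X^*_{t-1}$ for all $t$, the third term contributes at most $R\le4B/\alpha$.

Adding these bounds proves (2.1). ∎

Below, $S_J=\sum_{t\in J}X_t$, $Q_J=\sum_{t\in J}X_t^2$, and $N_J(z)=\#\{t\in J:Z_t=z\}$. Let $J$ be a clean window of length $\ell$ in a regime with parameter $\theta$, and let $\mu=\mu(\theta)$. Summing (1.1) gives
$$(1-|\beta|)(S_J-\ell\mu)=\sum_{t\in J}(X_t-\xi_t)+\sum_{i=1}^p\beta_i(S_{J-i}-S_J). \tag{A.2}$$
The last sum involves at most $2p$ counts. Its absolute value is at most $p$ times the largest of them.

**Lemma 3.** *Suppose that H.2 and H.3 hold, and let $J$ be a fixed window as above.*

*(i) For every predictable $\{0,1\}$-valued $w$, each of the following has expectation at most $C\ell$:*
$$\max_{J'\subset J}\Big|\sum_{t\in J'}w_t(X_t-\xi_t)\Big|^2,\qquad Q_J,\qquad(S_J-\ell\mu)^2,\qquad\Big\|\sum_{t\in J}Z_t-\ell(1,\mu,\dots,\mu)^\top\Big\|^2 .$$
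*The maximum is over subintervals.*

*(ii) The largest count at any $\ell$ fixed times exceeds $q(\log\ell+u)$ with probability at most $Ae^{-u}$. With probability $1-o(1)$, $\widehat H^w\le(1+o(1))H(\log n)$ for all $w$.*

*(iii) For each $z\in\{1\}\times\mathbb N_0^p$ and $C_1>0$, there is $c>0$ such that, for $\ell\ge8p$,*
$$\mathrm P\big(N_J(z)<c\ell,\ S_J\le C_1\ell\big)\le pe^{-c\ell}.$$

**Proof of Lemma 3.** (i) Second moments are bounded by H.2. The claims follow from Doob's inequality and (A.2).

(ii) The first claim is a union bound. For the second, Markov's inequality gives $\sum_te^{\Psi(X_t)}\le n\log n$ with probability at least $1-A/\log n$. Put $L'=\log(n\log n)$. On this event, the $r$th largest count is at most $q(L'-\log r)$. Hence
$$\widehat H^w\le q(L')+\int_1^nq(L'-\log x)\frac{dx}x\le q(L')+H(L').$$

(iii) Write $J=(a,a+\ell]$. Choose an integer $y\ge4pC_1$ that is at least as large as every entry of $z$. Call $t\in(a+2p,a+\ell]$ *good* if $X_{t-p-1},\dots,X_{t-2p}\le y$.

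If $S_J\le C_1\ell$, at most $pS_J/y\le\ell/4$ of these times are not good. So some residue class modulo $p$ contains at least $\ell/(2p)$ good times. By $p$ applications of H.3, there is $c_1>0$ such that $\mathrm P(Z_t=z\mid\mathcal F_{t-p-1})\ge c_1$ when $t$ is good.

In each residue class, apply Lemma 1(iii) to $\mathbf 1\{Z_t=z\}$ and the filtration $(\mathcal F_{t-1})$ along that class, with $\varepsilon=1$ and $u=c_1\ell/(8p)$. This proves the claim with $c=c_1/(8p)$. ∎

Under H.1 and H.4, $1/\alpha$ is at most a power of $\log n$. Therefore
$$L\sim\log n,\qquad\Lambda\to\infty,\qquad\Lambda=O(\log\log n). \tag{A.3}$$

**Lemma 4.** *Under H.1–H.4 there is an event of probability at least $1-\alpha-o(1)$ on which (2.1) and the following hold. For every clean window $I$ with $|I|\ge2\omega_n$, in a regime with parameter $\theta_j$, and every $\vartheta\in\widehat\Theta(I)$,*
$$\max_{0\le i\le p}|(\vartheta-\theta_j)^\top z_i|\le C\sqrt{\omega_n/|I|}.$$

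**Proof of Lemma 4.** Intersect the event of Theorem 1 with $\{M\le q(2\log n)\}$, which has probability $1-o(1)$. Then $LM\le C\omega_n$. Since $\widehat H^w\le M(1+\log n)$, we also have $\Gamma^w\le C\omega_n$, by (A.3) and H.4.

Let $J$ be clean, of length $\ell\ge\omega_n$. The left side of (2.1) with $w\equiv1$, the bound $Q_J\le MS_J$ and (A.2) give
$$S_J\le\ell/\delta^2+\big(5\sqrt{LMS_J}+pM\big)/\delta .$$
Hence $S_J\le C_1\ell$ for a constant $C_1$. By Lemma 3(iii) and a union bound, we may further assume that $N_J(z_i)\ge c\ell$ for all such $J$ and all $i$. This costs probability at most $Cn^2e^{-c\omega_n}=o(1)$.

Now choose $J\in\mathcal J$ inside $I$, with $\ell\ge|I|/2$. Both $\vartheta$ and $\theta_j$ satisfy the constraint given by $J$ and the state weight of $z_i$. Thus
$$N_J(z_i)\,|(\vartheta-\theta_j)^\top z_i|\le10\sqrt{LMS_J}+8LM+\Gamma^w\le C\sqrt{\omega_n\ell}.\qquad∎$$

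**Proof of Theorem 2.** (a) On the event of Theorem 1, a clean window has a nonempty polytope. So no accepted window is clean, and each $\widetilde I_j$ contains a change-point. These sets are disjoint.

(b) Work on the event of Lemma 4, with $n$ so large that $h\ge p$. Choose $C_0\ge2$ so large that the bound in that lemma is at most $d/20$ whenever $|I|\ge h$.

The window $I^0=(\tau_j-h,\tau_j+p+h]$ contains a clean window of length $h$ on each side of $\tau_j$. A point of $\widehat\Theta(I^0)$ would force $|(\theta_j-\theta_{j+1})^\top z_i|\le d/10$ for all $i$. This is impossible, since the maximum over $i$ is at least $d/2$. So $\widehat\Theta(I^0)=\emptyset$.

As $|I^0|\le3h$, the window $I^0$ lies in a window $I$ examined at a level $k$ with $2^{k+1}<12h$. Either $I$ is accepted, or $\widetilde I$ meets a set accepted earlier. In both cases, an accepted set with at most $13h$ elements lies within distance $26h$ of $\tau_j$.

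That set contains a change-point by (a). By the spacing condition, it contains $\tau_j$ and no other change-point. This holds for each $j$, and (a) leaves no room for further accepted sets. ∎

**Proof of Theorem 3.** Work on the same event. The windows defining the $\hat\theta_j$ are clean and longer than $h$. So $|(\hat\theta_j-\theta_j)^\top z_i|\le d/20$ for all $i$ and $j$. The selected state therefore has $|(\hat\theta_j-\hat\theta_{j+1})^\top z|\ge2d/5$, and
$$s(\theta_j^\top z-\bar\xi)\ge d/10,\qquad s(\theta_{j+1}^\top z-\bar\xi)\le-d/10 .$$

Suppose that $\hat\tau_j=\tau_j-k$ with $\ell\le k<2\ell$, where $8p\le\ell\le13h$. The criterion at $\hat\tau_j$ is at least its value at $\tau_j$. Hence, for one of the $p+1$ basic states,
$$\Big|\sum_{\tau_j-k<t\le\tau_j}\mathbf 1\{Z_t=z_i\}(X_t-\xi_t)\Big|\ge\frac d{10}N_{(\tau_j-\ell,\tau_j]}(z_i).$$
By Lemma 3(i) and (iii), the number of visits on the right is at least $c\ell$ except with probability $C/\ell$. By Lemma 3(i), the displayed inequality then holds for some $k<2\ell$ with probability at most $C/(d^2\ell)$.

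The same bound holds for $\hat\tau_j=\tau_j+k$ when $\ell\ge9p$. The only additional terms are those at the $p$ exempt times. Their sum is dominated by $\sum_{\tau_j<t\le\tau_j+p}(X_t+1+1/\delta)$, which has bounded second moment.

Summing over powers of two $\ell\ge x/(2d^2)$ gives $C/x$. If $x<18p$, the claim is trivial after enlarging $C$. ∎

The next lemma is the usual truncated second moment argument, in martingale form.

**Lemma 5.** *Let $\mathrm P_0$ be the law of a process, and consider $N$ disjoint blocks $(a,a+h]$. For each block, let $\mathrm P_a\ll\mathrm P_0$ be obtained by changing the transition laws only inside that block, and let $\mathcal L_a=d\mathrm P_a/d\mathrm P_0$. For every $x>0$,*
$$\mathrm E_0\Big|\frac1N\sum_a\mathcal L_a-1\Big|\le2\max_a\mathrm P_a(\mathcal L_a>x)+\sqrt{x/N}.$$

**Proof of Lemma 5.** The variable $\mathcal L_a$ depends on the path up to time $a+h$, and has conditional mean 1 given the path up to time $a$. Let $\mathcal L_a'=\mathcal L_a\mathbf 1\{\mathcal L_a\le x\}$, and let $\pi_a\le1$ be its conditional mean. Then
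$$\mathrm E_0(\mathcal L_a-\mathcal L_a')=\mathrm E_0(1-\pi_a)=\mathrm P_a(\mathcal L_a>x).$$
The variables $\mathcal L_a'-\pi_a$ are martingale differences with variance at most $x$. The triangle and Cauchy–Schwarz inequalities give the result. ∎

**Proof of Theorem 4, upper bounds.** Under $\mathcal P_0$, Theorem 2(a) gives $\mathrm P(\hat m\ge1)\le\alpha\to0$.

Under $\mathcal P_1(h)$, one outer regime contains a clean window of length at least $n/3$. By Lemma 4, with probability at least $1-\alpha-o(1)$,
$$\text{every }\vartheta\in\widehat\Theta((p,n])\text{ satisfies }\|\vartheta-\theta\|\le C\sqrt{\omega_n/n}. \tag{A.4}$$
The window $(p,n]$ is examined in the second step. So $\hat m\ge1$ follows once we show that all $\vartheta$ this close to $\theta$ violate some constraint.

(a) For some $\varepsilon>0$ and all large $n$, the middle regime contains a clean $J\in\mathcal J$ of length $\ell\in[(1+\varepsilon)h_n^*,2h_n^*]$. By Lemma 3(i), uniformly in $\vartheta$ as in (A.4),
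$$\sum_{t\in J}(\vartheta^\top Z_t-X_t)=\ell\{\Delta+o_p(1)\}\ge\{1+\varepsilon+o_p(1)\}H(\log n).$$
Take $w\equiv1$. By Lemma 3, (A.3) and H.4,
$$\sqrt{LQ_J}=O_p\big(\sqrt{\omega_n\log n}\big),\qquad LM^w_J=O_p\big(\log n\,(\log\log n)^{1/\gamma}\big),\qquad\Gamma^w\le\{1+o_p(1)\}H(\log n).$$
The first two terms are $o_p(\omega_n)$. So the right inequality in (2.1) is violated with probability tending to 1.

(b) Some coordinate of $\theta'-\theta$ is positive. Hence $(\theta'-\theta)^\top z>0$ for a fixed state $z=(1,xe_i^\top)^\top$. Its state weight belongs to $\mathcal W$ for large $n$.

Take a clean $J\in\mathcal J$ in the middle regime, of length $\ell\ge h/3$. By Lemma 3(i) and (iii), with probability tending to 1,
$$\sum_{t\in J}\mathbf 1\{Z_t=z\}(\vartheta^\top Z_t-X_t)\le-c\ell$$
for all $\vartheta$ as in (A.4). But $\sqrt{LQ_J}=O_p(\sqrt{\ell\log n})=o_p(\ell)$. So the left inequality in (2.1) is violated. ∎

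**Proof of Theorem 4, lower bounds.** Steps 1–5 treat a lull, and Step 6 treats an outbreak.

*Step 1: a law with prescribed mean.* Let $\nu(k)\propto\exp(-k^{\gamma+1})$ on $\mathbb N_0$, with mean $\bar\nu$. Fix $\eta\in(0,\delta/2]$ with $\eta\bar\nu\le\delta$.

For $x\ge\delta$, define a law $\Pi_x$ as follows. With probability $\eta$, draw from $\nu$. Otherwise, round $(x-\eta\bar\nu)/(1-\eta)$ up or down at random, preserving its mean. Then $\Pi_x$ has mean $x$, and $\Pi_x(k)\ge\eta\nu(k)$.

*Step 2: the null process.* We use two hidden variables, an age $T_t$ and an accumulated hazard $U_t$.

The age is an autonomous Markov chain. From $i$, it moves to $0$ with probability $r_i=4/(i+5)$, and otherwise to $i+1$. Put
$$G(i)=\prod_{l<i}(1-r_l)=\frac{24}{(i+1)(i+2)(i+3)(i+4)}.$$
Whether the chain is stationary or started at 0, we have $\mathrm P(T_t=i)\le G(i)$. Hence $\mathrm ET_t\le C$.

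Let $k(u)=\lfloor q((u-\sqrt u)^+)\rfloor$. Then $k(u)\sim q(u)$ as $u\to\infty$, and
$$k(u)e^{\Psi(k(u))}\le Ce^u\qquad(u\ge0). \tag{A.5}$$
Write $x_t=\theta^\top Z_t$ and $x_t'=\theta'^\top Z_t\le x_t$, and set
$$K_t=\max\Big\{k(U_{t-1}),\Big\lceil\frac{x_t}{1-\eta}\Big\rceil\Big\},\qquad\rho_t=\frac{x_t-x_t'}{K_t-x_t'}\in[0,1-\eta].$$

With probability $\rho_t$ a *jump* occurs, and $X_t=K_t$. Otherwise $X_t$ is drawn from $\Pi_{x_t'}$. Finally,
$$U_t=\begin{cases}0&\text{if a jump occurs or }T_t=0,\\U_{t-1}-\log(1-\rho_t)&\text{otherwise.}\end{cases}$$
The conditional mean of $X_t$ is $x_t'+\rho_t(K_t-x_t')=x_t$. So the process has parameter $\theta$, although between jumps it behaves exactly like a process with parameter $\theta'$. It satisfies H.3 with $c_0(k,y)=\eta^2\nu(k)$.

Consider the Markov chain $(X_t,\dots,X_{t-p+1},U_t,T_t)$ on the countable set of states reachable from the zero state. From any state with $T_t=0$, it reaches the zero state in $p$ steps with probability at least $\{r_0\eta^2\nu(0)\}^p$. The age returns to 0 in finite mean time. Thus the zero state is positive recurrent, and it is aperiodic. Let $\mathrm P_0$ be the two-sided stationary law of this chain. It is ergodic and does not depend on $n$.

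*Step 3: the alternatives.* Let $\mathrm P_a$ have the same transitions as $\mathrm P_0$ outside $(a,a+h]$. Inside this block, suppress all jumps, so that $X_t$ is drawn from $\Pi_{x_t'}$. Also force the age to increase at times $a+1,\dots,a+h-1$ and to return to 0 at time $a+h$.

Under $\mathrm P_a$, the process has parameter $\theta'$ on the block and $\theta$ elsewhere, and it satisfies H.3. We use $N\ge n/(5h)$ disjoint blocks inside $(n/4,3n/4]$.

*Step 4: H.2 holds under all these laws.* Condition on the whole age sequence. At a time $t$ outside the block, $U_t=0$ if $T_t=0$. If $T_t>0$, the conditional mean of $e^{U_t}$ given the past is
$$\rho_t+(1-\rho_t)\frac{e^{U_{t-1}}}{1-\rho_t}\le1+e^{U_{t-1}}.$$
By induction from the last return of the age to 0,
$$\mathrm Ee^{U_t}\le\mathrm E(1+T_t)\le C.$$
This holds for all $t$ under $\mathrm P_0$, and for $t\le a$ and $t\ge a+h$ under $\mathrm P_a$.

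Let $\zeta_t$ be independent variables with law $\nu$, used for the draws in Step 1. Put $V_t=\max\{\zeta_t,k(U_{t-1})\}$ outside the block, and $V_t=\zeta_t$ inside it. By (A.5), $\mathrm E\{V_te^{\Psi(V_t)}\}\le C$.

By construction,
$$X_t\le\max\Big\{V_t,\ 1+\frac{1/\delta+(1-\delta)\max_{i\le p}X_{t-i}}{1-\eta}\Big\}.$$
Since $1-\delta<1-\eta$, there are constants $\kappa\in(0,1)$ and $R\ge1$ such that $X_t\le\max\{R,V_t,\kappa\max_{i\le p}X_{t-i}\}$. Iterate this inequality. The remote past is stationary, so the remainder tends to 0 in probability, and
$$X_t\le\max\Big\{R,\ \sup_{j\ge0}\kappa^{j/p}V_{t-j}\Big\}.$$
Consequently,
$$e^{\Psi(X_t)}\le e^{\Psi(R)}+\sum_{j\ge0}\kappa^{j/p}V_{t-j}e^{\Psi(V_{t-j})}.$$
The expectation of the right side is at most a constant $A_0$.

Conditioning on the observed past alone preserves (1.1) and H.3. Hence the laws of the counts belong to $\mathcal P_0$ and $\mathcal P_1(h)$.

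*Step 5: the likelihood ratio.* Reveal the hidden variables and the jump times to the tester, which can only reduce the risk. For $a\le t\le a+h$, put
$$\bar U_t=U_a-\sum_{a<s\le t}\log(1-\rho_s).$$
Under $\mathrm P_a$, this equals $U_t$ for $t<a+h$.

Given $T_a$, the forced age pattern has $\mathrm P_0$-probability at least $4G(h-1)/(T_a+h+4)$, because $r_i$ is decreasing. The absence of jumps contributes the factor $\prod_s(1-\rho_s)$. Therefore, under $\mathrm P_a$,
$$\log\mathcal L_a\le\bar U_{a+h}+\log\frac{T_a+h+4}{4G(h-1)}=\bar U_{a+h}+O_p(\log\log n). \tag{A.6}$$
Here we used $h\le h_n^*$ and the tightness of $T_a$.

By Step 4 and Lemma 3(ii), with probability tending to 1,
$$\max_{a<t\le a+h}x_t\le C(\log\log n)^{1/\gamma}=o\big(q(\sqrt{\log n})\big).$$
Consider a step with $\bar U_{t-1}\ge\sqrt{\log n}$. Uniformly over such steps, $K_t-x_t'\ge(1-o(1))q(\bar U_{t-1})$ and $\rho_t=o(1)$. Hence
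$$H(\bar U_t)-H(\bar U_{t-1})\le q(\bar U_t)\{-\log(1-\rho_t)\}\le(1+o(1))(x_t-x_t').$$

Every step increases $\bar U$ by at most $\log(1/\eta)$, and $U_a=O_p(1)$. So, with probability tending to 1,
$$H(\bar U_{a+h})\le H\big(\sqrt{\log n}+\log(1/\eta)\big)+(1+o(1))\sum_{a<t\le a+h}(x_t-x_t').$$
By Lemma 3(i), the last sum is $h\Delta+O_p(\sqrt h)$. By assumption, $\limsup h\Delta/H(\log n)<1$. Thus, for some $\varepsilon>0$, we have $\bar U_{a+h}\le(1-2\varepsilon)\log n$ with probability tending to 1.

By (A.6), $\mathrm P_a(\mathcal L_a>n^{1-\varepsilon})\to0$, uniformly in $a$. Apply Lemma 5 with $x=n^{1-\varepsilon}=o(N)$. The total variation distance between $\mathrm P_0$ and the average of the $\mathrm P_a$ tends to 0. Hence $R_n(h)\to1$.

*Step 6: an outbreak.* Now let $\mathrm P_0$ be the stationary law of the chain that draws $X_t$ from $\Pi_{\theta^\top Z_t}$. It exists and is ergodic, because the zero state is reached in $p$ steps with probability at least $\{\eta\nu(0)\}^p$. Let $\mathrm P_a$ use $\theta'$ on $(a,a+h]$.

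H.3 holds as before, and Step 4 applies with $V_t=\zeta_t$. Under $\mathrm P_a$,
$$\log\mathcal L_a\le-\sum_{a<t\le a+h}\log\{\eta\nu(X_t)\}\le C\sum_{a<t\le a+h}(1+X_t^{\gamma+1})=O_p(h)=o_p(\log n).$$
Lemma 5 with $x=\sqrt n$ gives $R_n(h)\to1$. ∎

**Proof of Theorem 5.** By the proof of the upper bound in Theorem 4(a), we may assume that $h\le2h_n^*$. Let $w$ be the drop weight with $\ell\in(h/8,h/4]$ and with $x$ the grid point nearest to $(\mu+\mu')/2$.

We first show that $w$ vanishes away from the lull. Fix a small $\lambda\in(0,1]$ with $v\lambda\le1/2$. By (2.3), Markov's inequality and a union bound, the following holds with probability at least $1-1/n$. Every clean window $J$ of length $\ell-p$ in an outer regime satisfies
$$\sum_J(\xi_t-X_t)\le v\lambda\sum_J\xi_t+\frac{2\log n}\lambda,\qquad\text{and hence}\qquad\sum_J(\xi_t-X_t)\le2v\lambda S_J+\frac{4\log n}\lambda .$$
Since $M+\log n=o_p(\ell)$, identity (A.2) gives $S_J/\ell\ge\mu-2v\lambda\mu/\delta-o_p(1)$, uniformly in $J$. For small $\lambda$, this exceeds $x$.

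Any $\ell$ consecutive times in an outer regime contain such a window $J$. So, with probability tending to 1, $w$ vanishes outside $(\tau_1,\tau_2+\ell]$. This fixed interval has length at most $2h$. By Lemma 3(ii), for every interval $J$,
$$M_J^w=O_p\big((\log\log n)^{1/\gamma}\big),\qquad\widehat H^w=O_p\big((\log\log n)^{1+1/\gamma}\big).$$

Next, by (A.2) and Lemma 3(i) and (ii), all clean windows of length $\ell$ inside the lull have sum $\ell\mu'+o_p(\ell)$, uniformly. So, with probability tending to 1, $w_t=1$ throughout $(\tau_1+p+\ell,\tau_2]$. For large $n$, this interval contains a fixed $J\in\mathcal J$ with $|J|\ge h/2$.

For $\vartheta$ as in (A.4),
$$\sum_{t\in J}w_t(\vartheta^\top Z_t-X_t)=|J|\{\Delta+o_p(1)\}.$$
The right side of (2.1) is
$$O_p\Big(\sqrt{h\log n}+\log n\,(\log\log n)^{1/\gamma}+(\log n)^{1/\gamma}(\log\log n)^3+B/\alpha\Big)=o_p(h).$$
Hence $\widehat\Theta((p,n])=\emptyset$, and so $\hat m\ge1$, with probability at least $1-\alpha-o(1)$. ∎
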